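# Learned Warm Starts without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how wide a neural network must be to speed up an averaged fixed-point iteration by warm-starting it. Suppose that the linear costs and right-hand sides of a convex problem depend affinely on $d$ independent random parameters. Let $\sigma$ measure the variation of the data, and let $D$ bound the solutions. A network of width $d^r$ followed by $t$ iterations achieves expected residual $O(\sqrt{\sigma D/r}\,t^{-1/4})$, against $O(Dt^{-1/2})$ for a cold start. We assume no conditioning, uniqueness, or continuity of solutions, and the constants are dimension-free. A lower bound for networks of any depth shows that, past an initial range of $t$, the smaller of these rates is optimal. Dividing the worst-case iteration count for accuracy $\epsilon$ by $G^2$ therefore takes width $d^{\Theta(G\sigma/\epsilon)}$, whereas nearest-neighbor warm starts need exponentially many stored solutions. A closed-form estimator nearly attains the rate from polynomially many solved problems, for all $t$ at once. Polynomial width also suffices for every compactly supported log-concave parameter distribution, even when the operator is only Lipschitz in the parameter.

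## 1 Introduction

The setting of this paper is a family of fixed-point equations
$$z=T_\theta(z),\qquad z\in\mathbf R^p,$$
indexed by a random parameter $\theta\in\mathbf R^d$ with distribution $Q$ and support $\Theta$. Each $T_\theta$ is $\alpha$-averaged, meaning that $T_\theta=(1-\alpha)I+\alpha S_\theta$ with $S_\theta$ non-expansive and $\alpha\in(0,1)$. We fix a measurable choice of fixed points with $\|z^\star(\theta)\|\le D$, and write $F_\theta=I-T_\theta$.

Sambharya, Hall, Amos, and Stellato (2023) train a network $h$ to predict a starting point from $\theta$. They evaluate it by the *risk* after $t$ iterations,
$$R^t(h)=\mathbf E\,\|F_\theta(T_\theta^t(h(\theta)))\|.$$
The cold start $h=0$ satisfies the classical bound
$$R^t(0)\le c_tD,\qquad c_t=\sqrt{\frac{\alpha}{(1-\alpha)(t+1)}}. \tag{1}$$

**Learning warm starts.** Sambharya et al. observe large savings with hundreds of parameters, and they bound the risk in terms of the training error. Such a bound does not say whether any network of reasonable size has small training error. There is reason for doubt: solutions of convex problems can be discontinuous in the data, and covering the parameter space takes exponentially many points. We ask which width guarantees a given improvement on (1).

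**Contributions.** For affine dependence on independent parameters, we show that the optimal worst-case risk at width $d^r$ has order
$$\min\left\{\frac{D}{t^{1/2}},\ \frac{\sqrt{\sigma D/r}}{t^{1/4}}\right\}$$
when $r\lesssim\sqrt d$ and $t\gtrsim(D/\sigma)^2\log^2(2r)$. Two hidden ReLU layers attain the upper bound (Theorem 4). The lower bound holds for every depth and training method (Theorem 8). Any fixed speedup at any fixed relative accuracy is thus available at polynomial width, however ill-conditioned the problem is, and we identify the degree of the polynomial up to a constant factor (Corollary 9).

A damped regression estimator attains this rate within a factor $O(\sqrt{\log 2r})$, for all $t$ simultaneously (Theorem 5). We also obtain polynomial width for log-concave distributions with dependent coordinates (Theorem 7). This last result rests on an approximation theorem for vector-valued Lipschitz maps (Lemma 6).

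**Notation.** Vector norms are Euclidean. For functions of $\theta$, we write $\langle y,\tilde y\rangle_Q=\mathbf E\langle y(\theta),\tilde y(\theta)\rangle$, with norm $\|\cdot\|_Q$. The function $\theta\mapsto F_\theta(y(\theta))$ is denoted $F(y)$. The projection onto a set $W$ is $\Pi_W$, and operators on $L^2(Q)$ act coordinatewise on vector-valued functions. The letters $c,C$ denote positive absolute constants.

**Outline.** Section 2 discusses earlier work, and Section 3 describes the model. Section 4 gives the upper bounds and Section 5 the lower bounds. The appendices contain examples of algorithms and the longer proofs.

## 2 Related work

**Guarantees for learned optimizers.** Sambharya et al. (2023) and Sambharya and Stellato (2024) use PAC-Bayes theory to certify a trained predictor. Martin and Belgioioso (2026) learn perturbations of averaged iterations that preserve convergence under metric subregularity. Our question is whether a small predictor that accelerates the iteration must exist.

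**Memory and computation.** The closest work is by Pan et al. (2026). They count the stored solutions needed to warm-start projected gradient descent, mainly under strong convexity or a growth condition. They require accuracy at every parameter, and their bounds are exponential in $d$. We study the expected residual, for which polynomial size turns out to suffice without growth conditions. We also cover splitting methods.

**Approximating solution maps.** Dimension-free approximation is known for suitable holomorphic maps (Cohen and DeVore, 2015) and for Lipschitz maps under Gaussian measures (Adcock et al., 2024). Bizeul and Klartag (2025) study scalar Lipschitz functions under log-concave measures. Our solution maps need not have any such regularity. In fact, they need not be approximable at polynomial width (Section 5.2).

**Tools.** We use exchangeable pairs (Stein, 1986) and low-degree learning with noise operators (Linial et al., 1993; Blais et al., 2010). Testing a monotone equation against its regularizer goes back to Brezis et al. (1970). Averaging solutions, as in Theorem 5, is related to the transportation formula of Burachik et al. (1999). Slow rotations are the standard hard instances for the proximal point method (Gu and Yang, 2020). Lemma 6 uses stochastic localization (Eldan, 2013), Stein kernels (Courtade et al., 2019), and two estimates of Klartag and Lehec (2025).

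## 3 Warm-start framework

### 3.1 An illustrative example

Let $J(u,w)=(w,-u)$ on $\mathbf R^n\times\mathbf R^n$, and let $\omega=(t+1)^{-1/2}$. For any function $z^\star$, the operator
$$T_\theta(z)=(I+\omega J)^{-1}\bigl(z+\omega Jz^\star(\theta)\bigr) \tag{2}$$
is $1/2$-averaged and fixes $z^\star(\theta)$. Its residual after $t$ steps from $z$ is
$$\omega(1+\omega^2)^{-(t+1)/2}\|z-z^\star(\theta)\|\ \ge\ \omega\|z-z^\star(\theta)\|/\sqrt e.$$

Take $\theta$ uniform on $\{\pm1\}^d$ and $z^\star(\theta)=(D\theta/\sqrt d,0)$. By Hoeffding's inequality, a ball of radius $D/2$ contains $z^\star(\theta)$ with probability at most $e^{-3d/8}$. A predictor with at most $e^{3d/8}/2$ distinct outputs therefore has risk at least $D/(7\sqrt{t+1})$.

So (1) is tight, and nearest-neighbor warm starts need exponential memory to beat it by more than a factor of $7$. Here a linear predictor is exact. Our results show that polynomial size also suffices when the operator is nonlinear.

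### 3.2 Problem families and architecture

We center the parameter, so that $\mathbf E\theta=0$.

**Definition 3.1 (Affine family).** Let $0<\sigma\le D$. The family is *affine* if
$$T_\theta(z)=(1-a)z+a\bigl[S_2\bigl(S_1(z+B_0\theta)+B_1\theta\bigr)+B_2\theta\bigr],$$
where $a\in(0,1]$, the maps $S_1,S_2$ are non-expansive and independent of $\theta$, and $\sum_i\|B_i\theta\|_Q\le\sigma$.

This covers gradient descent, proximal gradient descent, and ADMM with varying linear costs and right-hand sides (Appendix A).

**Assumption I.** The coordinates of $\theta$ are independent, with unit variance and $\mathbf E\theta_j^4\le b$, and $d\ge16b^2$.

Linear changes of variables can be absorbed into the $B_i$. Gaussian data with any covariance are therefore included.

A predictor has *width at most $m$* if its values lie in a linear subspace of dimension at most $m$. This holds for every network whose last hidden layer has $m$ units, counting the bias as a unit.

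## 4 Upper bounds on the risk

### 4.1 Preliminaries

A warm start does not have to be near a solution. It is enough to be near a point with a small residual.

**Lemma 1.** *For all $h,y\in L^2(Q;\mathbf R^p)$ and $t\ge0$,*
$$R^t(h)\le\|F(y)\|_Q+c_t\|h-y\|_Q.$$

*Proof.* Fix $\theta$, and let $z^k,y^k$ be the iterates from $h(\theta),y(\theta)$. Averagedness gives
$$\|z^{k+1}-y^{k+1}\|^2\le\|z^k-y^k\|^2-\tfrac{1-\alpha}{\alpha}\|F_\theta z^k-F_\theta y^k\|^2.$$
Summing shows that some $k\le t$ satisfies $\|F_\theta z^k-F_\theta y^k\|\le c_t\|z^0-y^0\|$. Residual norms do not increase along either sequence, so $\|F_\theta z^t\|\le\|F_\theta y^0\|+c_t\|z^0-y^0\|$. Take expectations. ∎

**Resampling the parameter.** Let $(\theta,\theta')$ be an exchangeable pair with marginal $Q$, and set $Py(\theta)=\mathbf E[y(\theta')\mid\theta]$. Then $P$ is a self-adjoint contraction on $L^2(Q)$. We say that the pair has *drift* $\delta$ if
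$$\|B(\theta-P\theta)\|_Q\le\delta\|B\theta\|_Q\quad\text{for every matrix }B.$$

**Lemma 2.** *Under Assumption I, let $1\le r\le\sqrt d$. There is an exchangeable pair with drift $6/r$ and $P\succeq0$, and a $P$-invariant subspace $\Phi\subset L^2(Q)$ of dimension at most $d^r$, such that $P\preceq I/2$ on $\Phi^\perp$. Every function in $\Phi^p$ is an $L^2(Q)$ limit of ReLU networks with two hidden layers of at most $d^r$ units each.*

The proof is in Appendix B.1. The next lemma is where we use affine dependence.

**Lemma 3.** *For an affine family, an exchangeable pair with drift $\delta$, and $y,\tilde y\in L^2(Q;\mathbf R^p)$,*
$$\mathbf E\bigl\langle F_\theta(y(\theta))-F_{\theta'}(\tilde y(\theta')),\,y(\theta)-\tilde y(\theta')\bigr\rangle\ge-\delta\sigma\bigl(\|y\|_Q+\|\tilde y\|_Q+2\sigma\bigr).$$

*Proof.* Put $S_0=I$, $u_{-1}=y$, and $u_i=S_i(u_{i-1})+B_i\theta$ for $i=0,1,2$. Define $\tilde u_i$ from $\tilde y$ in the same way, and let $\Delta_i=u_i(\theta)-\tilde u_i(\theta')$. Since $\|\Delta_i-B_i(\theta-\theta')\|\le\|\Delta_{i-1}\|$,
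$$\|\Delta_i\|^2\le\|\Delta_{i-1}\|^2+2\langle B_i(\theta-\theta'),\Delta_i\rangle.$$
The inner product in the statement therefore equals
$$a\langle\Delta_{-1}-\Delta_2,\Delta_{-1}\rangle\ge\tfrac a2\bigl(\|\Delta_{-1}\|^2-\|\Delta_2\|^2\bigr)\ge-a\sum_i\langle B_i(\theta-\theta'),\Delta_i\rangle.$$
By exchangeability, the $i$th summand has expectation $\langle B_i(\theta-P\theta),u_i+\tilde u_i\rangle_Q$. We may center $u_i$ and $\tilde u_i$ here, because $\theta-P\theta$ has mean zero.

The variance of a random vector is half the mean squared distance between two independent copies, so non-expansive maps do not increase it. Hence $\|u_i-\mathbf Eu_i\|_Q\le\|y\|_Q+\sigma$, and likewise for $\tilde u_i$. Apply Cauchy–Schwarz and sum over $i$. ∎

### 4.2 Independent parameters

**Theorem 4.** *Under Assumption I, let $1\le r\le\sqrt d$ and $t\ge0$. Every affine family admits a ReLU network $h$, with two hidden layers of at most $d^r$ units each, such that*
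$$R^t(h)\le\min\left\{c_tD,\ 20\sqrt{c_t\sigma D/r}\right\}.$$

*Proof.* The first bound is (1). For the second, we construct approximate solutions that vary slowly with $\theta$. Take $P,\Phi$ and $\delta=6/r$ from Lemma 2. For $\epsilon>0$, set $\mu=\epsilon/D$ and $\nu=\epsilon^2/(\delta\sigma D)$. Couple all the instances through the equation
$$F(y)+\mu y+\nu(I-P)y=0. \tag{3}$$
It has a solution, since $y\mapsto(T_\theta(y)+\nu Py)/(1+\mu+\nu)$ is a strict contraction on $L^2(Q;\mathbf R^p)$.

Let $v=(I-P)y$ and $x=\|y\|_Q/D$, and note that $\langle v,y\rangle_Q\ge0$. By exchangeability, $\langle F(y),v\rangle_Q$ is half the left side of Lemma 3 with $\tilde y=y$. Pairing (3) with $v$ thus gives
$$\nu\|v\|_Q^2\le\delta\sigma D(x+1),\qquad\text{that is,}\qquad\nu\|v\|_Q\le\epsilon\sqrt{x+1}.$$
Each $F_\theta$ is monotone, so pairing (3) with $y-z^\star$ gives
$$\mu\|y\|_Q^2\le(\mu\|y\|_Q+\nu\|v\|_Q)D.$$
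Together these imply $x^2\le x+\sqrt{x+1}$, and so $x\le2$. Consequently,
$$\|F(y)\|_Q\le(2+\sqrt3)\epsilon,\qquad\|y-\Pi_\Phi y\|_Q\le2\|v\|_Q\le2\sqrt3\,\delta\sigma D/\epsilon.$$
Lemma 2 provides a network with $\|h-y\|_Q\le4\delta\sigma D/\epsilon$. Lemma 1 with $\epsilon=\sqrt{c_t\delta\sigma D}$ gives $R^t(h)\le8\sqrt{c_t\delta\sigma D}$, and $8\sqrt6<20$. ∎

### 4.3 Learning from solved problems

The predictor in Theorem 4 depends on $t$ and on the whole family. We now learn one predictor for all $t$ from $N$ independent solved problems. The marginals of $Q$ are assumed known.

Let $\varphi_j$ be an orthonormal basis of $\Phi$ with $P\varphi_j=\pi_j\varphi_j$. With $n=\lceil\log_2 2r\rceil$, define
$$\hat h(\theta)=\sum_j\pi_j^n\,\varphi_j(\theta)\,\frac1N\sum_{i=1}^N\varphi_j(\theta_i)z^\star(\theta_i). \tag{4}$$

**Theorem 5.** *Under the assumptions of Theorem 4, with probability at least $1-\eta$, simultaneously for all $t\ge0$,*
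$$R^t(\hat h)\le11\sqrt{\frac{n\,c_t\sigma D}{r}}+c_tD\left(\frac1{2r}+\sqrt{\frac{d^r}{\eta N}}\right).$$

*Proof.* Let $\bar z=P^nz^\star$. The estimator has mean $\Pi_\Phi\bar z$, which is within $2^{-n}D$ of $\bar z$. Each of its coefficients has variance at most $D^2/N$. By Markov's inequality, with probability at least $1-\eta$,
$$\|\hat h-\bar z\|_Q\le D\bigl(1/(2r)+\sqrt{d^r/(\eta N)}\bigr). \tag{5}$$

Now fix $t$, and let $y$ solve $F(y)+c_t(y-\bar z)=0$. It exists by the contraction argument used for (3). Monotonicity and $0\preceq P^n\preceq I$ give $\|y-\bar z\|_Q\le\|z^\star-\bar z\|_Q\le D$. In particular, $\|y\|_Q\le2D$.

The exchangeable pair obtained from $n$ resampling steps has drift $6n/r$, because $I-P^n=\sum_{j<n}P^j(I-P)$. Apply Lemma 3 to this pair with $\tilde y=z^\star$. Its left side is $\langle F(y),y-\bar z\rangle_Q$, so
$$c_t\|y-\bar z\|_Q^2\le30n\sigma D/r.$$
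Lemma 1 gives $R^t(\hat h)\le2c_t\|y-\bar z\|_Q+c_t\|\hat h-\bar z\|_Q$, and the claim follows. ∎

By Lemma 2, a network with two hidden layers satisfies the same bound with $1/r$ in place of $1/(2r)$.

### 4.4 Log-concave parameters

Independence fails when, for example, an initial state is uniform on a polytope. Affine dependence fails when the matrices of the problem vary. Polynomial width survives both changes.

In this subsection $d\ge2$, and $Q$ is log-concave with compact support, mean zero, and identity covariance.

**Lemma 6.** *For $L,r\ge1$, there is a subspace $\Phi\subset L^2(Q)$ of dimension at most $2d^r$ with the following property. For every $p$, every $(L/\sqrt d)$-Lipschitz map $y$ from $\Theta$ to the unit ball of $\mathbf R^p$ satisfies*
$$\|y-\Pi_\Phi y\|_Q^2\le CL^2/r.$$

The proof, in Appendix B.2, follows the entropy of the matrix $\mathbf E\,yy^T$ as $\theta$ is gradually revealed.

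**Theorem 7.** *Suppose that $\|T_\theta(z)-T_{\theta'}(z)\|\le\sigma\|\theta-\theta'\|/\sqrt d$ whenever $\|z\|\le D$. For $r\ge1$ and $0<\epsilon\le\sigma$, there is a predictor $h$ of width at most $2d^r$ such that*
$$R^t(h)\le\epsilon+\frac{Cc_t\sigma D}{\epsilon\sqrt r}\qquad\text{for all }t\ge0.$$
*It is a linear combination of features that depend only on $Q$, $r$, and $\sigma/\epsilon$.*

*Proof.* Let $\mu=\epsilon/D$, and let $y(\theta)$ solve $(1+\mu)y=T_\theta(y)$. Monotonicity gives $\|y(\theta)\|\le D$, so $\|F(y)\|_Q\le\epsilon$. Subtracting the equations at two parameters gives
$$\mu\|y(\theta)-y(\theta')\|\le\sigma\|\theta-\theta'\|/\sqrt d.$$
Apply Lemma 6 to $y/D$ with $L=\sigma/\epsilon$, and then Lemma 1 with $h=\Pi_\Phi y$. ∎

Width $2d^{O(G^2\sigma^2/\epsilon^2)}$ therefore gives risk at most $2\epsilon$ as soon as $c_tD\le G\epsilon$. As in (5), estimating the coefficients from $N$ samples of $y$ adds at most $c_tD\sqrt{2d^r/(\eta N)}$ to the bound, with probability at least $1-\eta$.

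## 5 Choosing the right width

### 5.1 A matching lower bound

In this section $\alpha=1/2$, so that $c_t=(t+1)^{-1/2}$.

**Theorem 8.** *Let $Q$ satisfy Assumption I. Let $1\le r\le\sqrt d/300$, $0<\sigma\le D$, and $t+1\ge(D/\sigma)^2\log^2(900r)$. There is an affine family on which every predictor of width at most $d^r$ satisfies*
$$R^t(h)\ge c\min\left\{c_tD,\ \sqrt{c_t\sigma D/r}\right\}.$$
*The family is the primal-dual proximal point method for a convex program in which only the linear cost varies.*

The proof is in Appendix B.3. It places no restriction on the depth, weights, or output norm of the predictor.

The cold-start guarantee reaches accuracy $\epsilon$ after about $D^2/\epsilon^2$ iterations. We can now compute the width needed to divide this count by $G^2$.

**Corollary 9.** *Let $G$ exceed a suitable absolute constant, let $\epsilon\le\sigma/G^2$, and set $t+1=\lceil D^2/(G\epsilon)^2\rceil$. Let $m^\star$ be the least width at which every affine family admits a predictor with $R^t(h)\le\epsilon$. Under Assumption I, for all $d$ sufficiently large in terms of $G\sigma/\epsilon$,*
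$$d^{\,cG\sigma/\epsilon}\le m^\star\le d^{\,400G\sigma/\epsilon}.$$

*Proof.* We have $G\epsilon/\sqrt2\le c_tD\le G\epsilon$. Theorem 4 with $r=400G\sigma/\epsilon$ gives the upper bound.

For the lower bound, take $r=c'G\sigma/\epsilon$ with $c'$ a small absolute constant. For large $G$ we have $r\ge1$, and the bound in Theorem 8 exceeds $\epsilon$. To check its condition on $t$, put $x=\sigma/(G\epsilon)\ge G$. Then $r\le x^3$ and $\sqrt{t+1}\ge(D/\sigma)x$, while $x\ge\log(900x^3)$ for large $G$. ∎

### 5.2 Consequences and limitations

**End-to-end training.** Theorem 8 applies to every loss and every number of unrolled steps. The estimator (4) unrolls none. With $N\ge r^2d^r/\eta$, it satisfies both Theorem 5 and, by (5), $R^t(\hat h)\le3c_tD$. In the range of Theorem 8, end-to-end training can therefore improve on its worst-case risk by at most $O(\sqrt{\log2r})$. It may help much more on a particular family.

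**Solutions can be unpredictable.** Take $r=\sqrt d/300$ in Appendix B.3, with $t$ so large that $\rho=D/4$. One block of the solution is then nearly orthogonal, with constant probability, to any given subspace of dimension $d^r$. Every predictor of polynomial width has regression error $\Omega(D)$ on this family. Theorem 4 thus cannot be proved by approximating the solution map.

**The hypotheses matter.** Let $Q$ be uniform on a symmetric set of $e^{cd}$ sign vectors at mutual distance at least $\sqrt d$. Mapping them to distinct basis vectors satisfies Proposition 10 below with $\lambda=2$ and $m=10^{-7}e^{cd}$. For general distributions, exponential width can therefore be necessary.

Next, take $Q$ uniform on a cube and use (2) with $z^\star=(\rho\psi,0)$, where $\psi$ is the map constructed for Theorem 8. This family is Lipschitz with $\sigma=\omega\rho\sqrt{300r}$, and its risk at width $d^r$ is at least $c\sigma/\sqrt r$. So the exponent in Theorem 7 must be quadratic in $\sigma/\epsilon$, unlike the linear exponent for affine families.

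**Limitations.** Our speedups compare worst-case guarantees, and the constants are too large to predict practical network sizes. The hard instance has exponentially many variables. In Theorem 7 the features are not explicit, so we bound the width and the sample size but not the cost of evaluating the predictor.

## Appendix A. Examples of affine families

**Gradient and proximal gradient descent.** For $f(z)+\langle M\theta,z\rangle+g(z)$, take $a=1$, $S_1=I-\gamma\nabla f$, $B_1=-\gamma M$, $S_2=\mathbf{prox}_{\gamma g}$, and $B_0=B_2=0$. Here $f,g$ are convex, $f$ is $L$-smooth, and $0<\gamma<2/L$. This includes the lasso with varying observations.

**ADMM.** Let $A$ be maximal monotone with reflected resolvent $S_A$. The reflected resolvent of $x\mapsto A(x-E\theta)+M\theta$ is
$$z\mapsto S_A\bigl(z-(E+M)\theta\bigr)+(E-M)\theta.$$
Douglas–Rachford splitting averages the identity with a composition of two such maps, so it is affine with $a=1/2$. This covers fixed-step ADMM for quadratic and conic programs in which linear costs vary and constraint sets are translated.

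## Appendix B. Proofs

### B.1 Proof of Lemma 2

Let $\delta=6/r$. If $\delta\ge1$, take an independent pair and let $\Phi$ consist of the constants. Assume from now on that $\delta<1$.

Divide $[-2\sqrt b/\delta,2\sqrt b/\delta)$ into half-open intervals of length at most $\delta$, and add the two tails. This gives $n\le7\sqrt b/\delta^2$ bins. Let $E_j$ denote conditional expectation given the bin of $\theta_j$. The bounded bins contribute at most $\delta^2/4$ to $\mathbf E(\theta_j-E_j\theta_j)^2$. By the fourth-moment bound, so do the two tails together.

Resample the coordinates independently. With probability $\delta/2$, draw $\theta_j'$ from its marginal. Otherwise draw it from its marginal conditioned on the bin of $\theta_j$. The pair is exchangeable, and
$$P=\bigotimes_j\bigl[(1-\delta/2)E_j+(\delta/2)\mathbf E\bigr].$$
The variables $\theta_j-P\theta_j=(\theta_j-E_j\theta_j)+(\delta/2)E_j\theta_j$ are independent and centered, with variance at most $3\delta^2/4$. Hence the pair has drift $\delta$.

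Let $\Phi$ be spanned by the indicators of events that specify the bins of at most $k=\lfloor2/\delta\rfloor$ coordinates. The number of these indicators is at most
$$(1+dn)^k\le(8\sqrt b\,d/\delta^2)^{2/\delta}\le(d^3)^{r/3}=d^r.$$
Each factor of $P$ has eigenvalue $1$ on constants, $1-\delta/2$ on centered step functions, and $0$ on their orthogonal complement. So $P\succeq0$, the space $\Phi$ is invariant, and the eigenvalues on $\Phi^\perp$ are at most $(1-\delta/2)^{k+1}<1/2$.

Finally, $\mathbf 1\{x\ge s\}$ is the bounded pointwise limit of $(\ell(x-s)+1)_+-(\ell(x-s))_+$ as $\ell\to\infty$. A first layer with at most $2dn\le d^r$ units therefore approximates all bin indicators. A product of $i$ indicators is the positive part of their sum minus $i-1$, which takes one unit in the second layer. Dominated convergence finishes the proof. ∎

### B.2 Proof of Lemma 6

**Known facts.** For a compactly supported log-concave density $\nu$ with mean $\bar\theta$, define
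$$H(\nu)=\sum_{i=1}^d\ \sup\bigl\{(\mathbf E_\nu[(\theta_i-\bar\theta_i)\varphi])^2:\ \varphi\text{ Lipschitz},\ \mathbf E_\nu\|\nabla\varphi\|^2\le1\bigr\}.$$
The Riesz representation theorem gives a matrix field $\tau$, called a Stein kernel, such that for all Lipschitz $\varphi$,
$$\mathbf E_\nu[(\theta-\bar\theta)\varphi]=\mathbf E_\nu[\tau\nabla\varphi],\qquad\mathbf E_\nu\|\tau\|_F^2=H(\nu). \tag{6}$$

Stochastic localization is the Markov process $Q_s$ of conditional laws of $\theta$ given $s\theta+W_s$, where $W$ is an independent Brownian motion. Write $\mathbf E_s$, $\bar\theta_s$, and $A_s$ for its expectation, mean, and covariance. For bounded $\varphi$ and a Brownian motion $\tilde W$,
$$d\,\mathbf E_s\varphi=\langle\mathbf E_s[(\theta-\bar\theta_s)\varphi],d\tilde W_s\rangle.$$
The law of total variance gives $\mathbf E\operatorname{tr}A_s\le d$. Since $Q_s$ is $s$-strongly log-concave, its Poincaré constant is at most $1/s$. Thus $A_s\preceq I/s$ and $H(Q_s)\le\operatorname{tr}A_s/s$.

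We use two estimates of Klartag and Lehec (2025). Let $\lambda_i(s)$ be the ordered covariance eigenvalues of the localization started from $\nu$. First,
$$H(\nu)\le\mathbf E\sum_i\exp\Bigl(2\int_0^1\lambda_i(s)\,ds\Bigr). \tag{7}$$
Second, if $\nu$ has identity covariance, the right side of (7) is at most $Cd$.

For $s\le1$, apply (7) to $Q_s$. By the Markov property, the integral runs over the times $[s,s+1]$ of the process started from $Q$. Its eigenvalues are nonnegative, and at most $1$ after time $1$, so $\mathbf EH(Q_s)\le e^2Cd$. For $s\ge1$ we have $H(Q_s)\le d/s^2$. Therefore
$$\mathbf EH(Q_s)\le Cd/(1+s)^2\qquad\text{for all }s\ge0. \tag{8}$$

**An entropy bound.** Let $M_s=\mathbf E_s[yy^T]$ and $\operatorname{Ent}(M)=-\operatorname{tr}(M\log M)$. Restrict to the range of $M_0$. Since $Q_s$ and $Q$ have the same null sets, $M_s$ is positive definite there.

At time $s$, let $\ell_i$ be the eigenvalues of $M_s$. Write the coordinates of $y$ in an eigenbasis as $\sqrt{\ell_i}f_i$, so that the $f_i$ are orthonormal in $L^2(Q_s)$. Put
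$$X_{ij}=\mathbf E_s[(\theta-\bar\theta_s)f_if_j]\in\mathbf R^d.$$
By Itô's formula and the second-derivative formula for trace functions, $\operatorname{Ent}(M_s)$ has drift $-I_s$, where
$$I_s=\frac12\sum_{i,j}\ell_i\ell_j\,\frac{\log\ell_i-\log\ell_j}{\ell_i-\ell_j}\,\|X_{ij}\|^2.$$
The quotient is read as $1/\ell_i$ when $\ell_i=\ell_j$.

For $x\ge1$ and $0<\xi\le1$,
$$\frac{x\log x}{x-1}\le1+\log x\le\xi x+\log(1/\xi).$$
The coefficient of $\|X_{ij}\|^2$ in the sum is therefore at most $\xi\max(\ell_i,\ell_j)+\log(1/\xi)\min(\ell_i,\ell_j)$.

For the first part, Bessel's inequality and $\|y\|\le1$ give
$$\sum_{i,j}\max(\ell_i,\ell_j)\|X_{ij}\|^2\le2\sum_i\ell_i\,\mathbf E_s[\|\theta-\bar\theta_s\|^2f_i^2]\le2\operatorname{tr}A_s.$$
For the second, (6) gives $X_{ij}=\mathbf E_s[f_j\tau\nabla f_i]+\mathbf E_s[f_i\tau\nabla f_j]$. Bessel's inequality and the Lipschitz bound on $y$ then give
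$$\sum_{i,j}\min(\ell_i,\ell_j)\|X_{ij}\|^2\le4\sum_i\ell_i\,\mathbf E_s\|\tau\nabla f_i\|^2\le\frac{4L^2}{d}H(Q_s).$$
Hence
$$I_s\le\xi\operatorname{tr}A_s+(2L^2/d)\log(1/\xi)H(Q_s).$$
Choosing $\xi=1/(d(1+s)^2)$ and using (8), we obtain $\int_0^\infty\mathbf EI_s\,ds\le CL^2\log d$.

As $s\to\infty$, $M_s$ tends to $y(\theta)y(\theta)^T$, whose entropy is at most $1/e$. The entropy process is bounded, so we may stop the local martingale in Itô's formula, take expectations, and pass to the limit. This proves
$$\operatorname{Ent}(M_0)\le CL^2\log d.$$
At most $d^r$ eigenvalues of $M_0$ are at least $d^{-r}$. The others sum to at most $\operatorname{Ent}(M_0)/(r\log d)\le CL^2/r$.

**Common features.** Associate with $y$ the operator $K_y=\sum_{i=1}^py_i\otimes y_i$ on $L^2(Q)$. It has the same nonzero eigenvalues as $M_0$. As $p$ and $y$ vary, these operators form a convex set, since $(\sqrt q\,y,\sqrt{1-q}\,\tilde y)$ is admissible whenever $y,\tilde y$ are and $q\in[0,1]$.

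The set $\mathcal Z=\{Z:0\preceq Z\preceq I,\ \operatorname{tr}Z\le d^r\}$ is convex and weakly compact among Hilbert–Schmidt operators. We have shown that each $y$ admits some $Z\in\mathcal Z$ with $\operatorname{tr}(K_y(I-Z))\le CL^2/r$. This expression is affine in each operator and weakly continuous in $Z$. By the minimax theorem, a single $Z$ works for all $y$.

Let $\Phi$ be spanned by the eigenvectors of this $Z$ with eigenvalue at least $1/2$. Then $\dim\Phi\le2d^r$ and $I-\Pi_\Phi\preceq2(I-Z)$. Since $\|y-\Pi_\Phi y\|_Q^2=\operatorname{tr}(K_y(I-\Pi_\Phi))$, the lemma follows. ∎

### B.3 Proof of Theorem 8

We first turn a Lipschitz map that avoids all small subspaces into a hard convex program.

**Proposition 10.** *Let $Q$ be centered with $\mathbf E\|\theta\|^2=d$, and let $\lambda\ge1$. Suppose that a map $\psi$ from $\Theta$ to a Euclidean unit sphere satisfies*
$$\|\psi(\theta)-\psi(\theta')\|^2\le\frac\lambda d\|\theta-\theta'\|^2,\qquad\mathbf E\|\Pi_W\psi\|^2\le10^{-7}\ \text{ whenever }\dim W\le m. \tag{9}$$
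*If $0<\sigma\le D$ and $t+1\ge(D/\sigma)^2\log^2(3\lambda)$, there is an affine family on which every predictor of width at most $m$ has risk at least $c\min\{c_tD,\sqrt{c_t\sigma D/\lambda}\}$.*

*Proof.* **The program.** Set
$$\tau=\sqrt{t+1},\qquad\omega=\frac{10^{-7}}\tau,\qquad\rho^2=\min\Bigl\{\frac{D^2}{16},\frac{\sigma D\tau}\lambda\Bigr\},\qquad\mu=\frac{4\sigma}D,\qquad x(\theta)=\frac{D\theta}{4\sqrt d}.$$
Let $\Theta_0=\{\theta\in\Theta:\|\theta\|\le2\sqrt d\}$. Define
$$f(x,y)=\min\Bigl\{\frac\mu2\sum_i\pi_i\|x(\theta_i)\|^2:\ \sum_i\pi_i\bigl(x(\theta_i),\rho\psi(\theta_i)\bigr)=(x,y)\Bigr\},$$
where the minimum is over finite convex combinations with $\theta_i\in\Theta_0$. By compactness and Carathéodory's theorem, $f$ is closed and convex, and the minimum is attained on its domain. On that domain, $\|x\|\le D/2$ and $\|y\|\le\rho$.

Let $f_\theta(x,y)=f(x,y)-\mu\langle x(\theta),x\rangle$, and let $\mathcal B$ be the ball of radius $100\rho$ about the origin. Consider
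$$\text{minimize}\quad f_\theta(x,y)+100\rho\omega\|u-y\|\quad\text{subject to}\quad u\in\mathcal B.$$
Its saddle function is $f_\theta(x,y)+\omega\langle w,u-y\rangle$, with $u,w\in\mathcal B$. For $z=(x,y,u,w)$, the saddle operator is
$$A_\theta(z)=\partial f_\theta(x,y)\times N_{\mathcal B}(u)\times N_{\mathcal B}(w)+\omega\,(0,-w,w,y-u),$$
where $N_{\mathcal B}$ is the normal cone. This is a subdifferential plus a skew linear map, so it is maximal monotone.

Its resolvent $T_\theta=(I+A_\theta)^{-1}$ is $1/2$-averaged. The family is affine, with the single shift $B_0\theta=(\sigma\theta/\sqrt d,0,0,0)$. Every minimizer $(x^\star,y^\star)$ of $f_\theta$ gives a fixed point $z^\star=(x^\star,y^\star,y^\star,0)$ of norm at most $D$.

Let $W$ be the span of the predictor's $u$-components, so that $\dim W\le m$. By Markov's inequality, with probability at least $1-0.25-0.4=0.35$,
$$\theta\in\Theta_0\qquad\text{and}\qquad\|\Pi_W\psi(\theta)\|\le1/2000.$$
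Fix such a $\theta$, and write $\psi^\star=\psi(\theta)$ and $z^k=T_\theta^k(h(\theta))$. It suffices to prove $\|F_\theta z^t\|\ge\omega\rho/20$.

**Growth of the objective.** The minimizer of $f_\theta$ is $(x^\star,y^\star)=(x(\theta),\rho\psi^\star)$. Indeed, an optimal convex combination for $(x,y)$ gives
$$q(x,y):=f_\theta(x,y)+\frac\mu2\|x^\star\|^2=\frac\mu2\sum_i\pi_i\|x(\theta_i)-x^\star\|^2,$$
and $q$ vanishes at $(x^\star,y^\star)$. Jensen's inequality and (9) yield
$$q\ge\frac\mu2\|x-x^\star\|^2,\qquad0\le s:=\rho-\langle\psi^\star,y\rangle=\frac\rho2\sum_i\pi_i\|\psi(\theta_i)-\psi^\star\|^2\le\frac{4\rho\lambda}{\sigma D}\,q. \tag{10}$$
Let $q_k,s_k$ be these quantities at the $k$th iterate, for $k\ge1$.

**Energy estimates.** The inclusion $z^{k-1}-z^k\in A_\theta(z^k)$ gives
$$u^{k-1}=(1+\gamma_k)u^k+\omega w^k,\qquad w^{k-1}=(1+\gamma_k')w^k-\omega(u^k-y^k). \tag{11}$$
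The multipliers $\gamma_k,\gamma_k'\ge0$ vanish unless the corresponding variable lies on the boundary of $\mathcal B$.

Put $\Gamma_k=\gamma_k+\gamma_k'$ and $E_k=\|z^k-z^\star\|^2$. The skew part of $A_\theta$ vanishes at $z^\star$, so
$$E_{k-1}-E_k\ge2\langle z^{k-1}-z^k,z^k-z^\star\rangle\ge2q_k+2\cdot100\cdot99\,\rho^2\Gamma_k. \tag{12}$$
For $k\ge1$, the last three blocks contribute at most $\bar E=(4+101^2+100^2)\rho^2=20205\rho^2$ to $E_k$. Thus $E_1-\bar E\le D^2$, and (10) and (12) give
$$(1+\mu)(E_k-\bar E)\le E_{k-1}-\bar E.$$

Set $K=1+\lceil(D/\sigma)\log(D^2/\rho^2)\rceil$. Since $\log(1+\mu)\ge\sigma/D$, we have $E_K\le20206\rho^2$. Since $D^2/\rho^2\le16\lambda$, the assumption on $t$ gives $K\le5\tau$.

If $\Gamma_k>0$, then $E_k\ge99^2\rho^2$. Summing (12) from $K+1$ to any such index gives the first estimate below. Summing over all $k>K$ and using (10) gives the second:
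$$\sum_{k>K}\Gamma_k\le\frac{20206-9801}{19800}<0.526,\qquad\omega\sum_{k>K}s_k\le\frac{4\omega\rho\lambda}{\sigma D}\cdot10103\rho^2<0.005\rho. \tag{13}$$

**An oscillation that persists.** Define
$$v_k=\bigl(\langle\psi^\star,u^k\rangle-\rho,\ \langle\psi^\star,w^k\rangle\bigr)\in\mathbf R^2.$$
By (11), $u^k=\Pi_{\mathcal B}(u^{k-1}-\omega w^k)$, so $\|u^K-\Pi_{\mathcal B}u^0\|\le100K\omega\rho<0.05\rho$. The point $\Pi_{\mathcal B}u^0$ lies in $W\cap\mathcal B$, so its inner product with $\psi^\star$ is at most $0.05\rho$. It follows that $\|v_K\|\ge0.9\rho$.

Taking inner products of (11) with $\psi^\star$ gives
$$v_{k-1}=v_k+\omega Jv_k+\zeta_k,\qquad\|\zeta_k\|\le\Gamma_k(\|v_k\|+\rho)+\omega s_k, \tag{14}$$
where $J$ is a quarter turn. Hence
$$\|v_{k-1}\|+\rho\le e^{\omega^2/2+\Gamma_k}(\|v_k\|+\rho)+\omega s_k.$$
Iterate this inequality and use (13). For $K\le k\le0.008/\omega^2$,
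$$1.9\rho\le e^{0.53}(\|v_k\|+1.005\rho).$$
Since $e^{0.53}<1.7$, we have $\|v_k\|\ge0.1\rho$ throughout this range.

**The residual.** For $k>K$ in the same range, (14) implies
$$\|z^{k-1}-z^k\|\ge\|v_{k-1}-v_k\|\ge0.1\omega\rho-1.1\Gamma_k\rho-\omega s_k.$$
If $\Gamma_k\le\omega$, this follows from $\|v_k\|\ge0.1\rho$. Otherwise the right side is negative.

Average over the $\lceil20/\omega\rceil$ indices following $\max\{t,K\}$, all of which lie in this range. Each left side is at most $\|F_\theta z^t\|$. By (13),
$$\|F_\theta z^t\|\ge0.1\omega\rho-0.6\rho\cdot\omega/20\ge\omega\rho/20.\qquad∎$$

**Construction of $\psi$.** It remains to verify (9) with $\lambda=300r$ and $m=d^r$. Put $\beta^2=\lambda/d$, so that $\beta^2\le d^{-1/2}\le1/(4b)$. Define
$$\psi(\theta)=\bigotimes_{j=1}^d(\cos\beta\theta_j,\ \sin\beta\theta_j).$$
Its partial derivatives are orthogonal and have norm $\beta$, which proves the Lipschitz condition.

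The second-moment matrix of the $j$th factor has trace one. Its smaller eigenvalue $\chi_j$ satisfies $\chi_j\le\mathbf E\sin^2\beta\theta_j\le\beta^2$, and it is at least the determinant. With $\tilde\theta_j$ an independent copy of $\theta_j$, this gives
$$\chi_j\ge\tfrac12\mathbf E\sin^2\bigl(\beta(\theta_j-\tilde\theta_j)\bigr)\ge\beta^2-\tfrac43b\beta^4\ge\beta^2/2.$$
Here we used $\sin^2x\ge x^2-x^4/3$ and $\mathbf E(\theta_j-\tilde\theta_j)^4\le8b$.

By independence, the eigenvalues of $\mathbf E\psi\psi^T$ are the point probabilities of a random set $U\subseteq\{1,\dots,d\}$ that contains each $j$ independently with probability $\chi_j$. Since $\mathbf E|U|\ge\lambda/2$, Chernoff's bound gives $\mathbf P(|U|\le\lambda/4)\le e^{-\lambda/16}$. Each larger set has probability at most $(\lambda/d)^{\lambda/4}\le d^{-\lambda/8}$.

The quantity $\mathbf E\|\Pi_W\psi\|^2$ is at most the sum of the $\dim W$ largest eigenvalues. For $\dim W\le d^r$, it is therefore at most
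$$e^{-\lambda/16}+d^{\,r-\lambda/8}<10^{-7}.$$
Proposition 10 now gives Theorem 8. ∎
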